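# RECOVERING RISK: AN AREA LAW FOR RETROSPECTIVE VALIDATION UNDER SEVERITY-DRIVEN TREATMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treatment displaces the retrospective AUROC of a risk score, and standard corrections need a record of the deterioration that prompted treatment. We give a correction that needs no such record. It assumes that treatment is *severity-driven*: the chance of starting it, per unit of exposure to a level of risk, depends on that level alone. This holds, for example, when severity is a regular one-dimensional diffusion or a birth–death chain and the treatment hazard is any bounded function of it. Suppose that the admission record determines admission risk, in an unknown way, and that admission risks span the unit interval. Plot each patient's probability of an untreated event against that of an untreated recovery. We prove that the points lie on a convex curve, and that treatment-free risk equals the fraction of area swept out along it, for every such policy. Under density bounds, and given an ordinary risk model accurate to order $n^{-1/4}$, this yields treatment-free AUROC at rate $n^{-1/2}$. If admission risk is unrecorded too, one timestamp per patient identifies risk, policy and treatment effect among one-dimensional Markov models with gradual change that satisfy a nondegeneracy condition. Every informative Gaussian score satisfies that condition.

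## 1 INTRODUCTION

A deterioration score is meant to say who will come to harm if nothing is done, but it is validated in hospitals where something was done. Anonymous (2027) quantify the consequence. A score that triggers effective treatment has its AUROC displaced by an amount that depends on the treatment policy, so values from different hospitals cannot be compared until the displacement is removed. Their formula for it involves the unobserved untreated risk. In their transfer experiment, inverse-probability weighting recovered none of the loss.

We keep three risks apart. *Retrospective risk* is the probability of the event under the care actually given. *Never-treated risk* is its probability among patients who went without treatment. *Treatment-free risk* is its probability had treatment been withheld. The last two differ even when everything relevant was recorded at admission, because patients who deteriorate later are the ones who leave the untreated group.

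The missing result is a way to recover the third risk from a single hospital, with no instrument, when the deterioration that clinicians responded to was never recorded. Without further structure this is impossible (Tsiatis, 1975; Manski, 1990). The structure we use is that patients pass through one another's states. A patient admitted at low risk who later deteriorates meets the same policy as a patient admitted at the higher risk. Comparing neighbouring admission groups then cancels the policy.

All of our results assume a severity-driven policy (Definition 1). The contributions are these.

1. **An area law.** If the record determines admission risk and that risk has full support, treatment-free risk is an explicit function of the law of record, treatment and outcome. No times or follow-up measurements are used. We also characterise exactly which data are compatible with the assumptions, and what is identified under partial support (Theorem 1).
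2. **Validation at the usual rate.** A tuning of bins and a sum of $2\times2$ determinants give a corrected label for each patient. Under density bounds and an $n^{-1/4}$-accurate never-treated risk model, it estimates the treatment-free AUROC of any continuous score at rate $n^{-1/2}$. The policy is not estimated and need not be smooth (Theorem 2).
3. **Identification when severity is never recorded.** Among nondegenerate one-dimensional Markov models with gradual change, one timestamp per patient determines the disease dynamics, the policy, the treatment effect where treatment is given, and the joint law of record and severity (Theorem 3).

## 2 RELATED WORK

**Treatment as a source of bias.** Sperrin et al. (2018) and van Geloven et al. (2020) describe treatment started after baseline and define the treatment-free estimand. Counterfactual validation is available when the drivers of treatment are measured, either at baseline (Coston et al., 2020) or throughout follow-up (Robins & Finkelstein, 2000; Keogh & van Geloven, 2024). In our setting the time-varying driver is unmeasured.

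**Unmeasured confounding.** Rambachan et al. (2022) bound predictive performance, and Edmonds et al. (2026) learn scores that are robust over a set of propensities. Point identification has been obtained from multiple decision-makers under a homogeneity condition (Chen et al., 2025), from repeated proxies (Ying et al., 2023), from a known copula (Zheng & Klein, 1995), and from mixed proportional hazards with time-invariant frailty (Abbring & van den Berg, 2003). We use none of these. Our assumption resembles the exclusion restriction of D'Haultfœuille (2010), with admission risk as the excluded variable. Here, however, selection acts on a path that is observed for no one.

**Latent severity.** First-passage models of health are established (Aalen & Gjessing, 2001). Horrocks & Thompson (2004) model hospital death and discharge as the two exits of a Wiener process. We leave both the dynamics and the policy nonparametric.

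**Formal results.** Three of our tools are classical. The Wronskian of the two exit probabilities gives the scale of a killed diffusion (Itô & McKean, 1965, Chapter 4). Dividing by a positive solution removes killing, a device also used in imaging (Bal & Uhlmann, 2013). Spectral data determine a string (Kac & Krein, 1974; Eckhardt & Teschl, 2013), and Suzuki & Murayama (1980) showed how two boundary traces supply spectral data when the initial condition is unknown. What we add is the identification of a counterfactual through the Wronskian, without a Markov assumption, together with its converse, its estimator, and the use of treatment times to recover the policy when severity is entirely hidden.

## 3 METHODOLOGY

We consider one hospital whose policy is unknown. Proofs are in Appendices A to C.

### 3.1 SETUP

Let $Y^0\in\{0,1\}$ be the outcome without treatment. Let $\mathcal F_t$ contain the untreated course and the treatment decisions up to time $t$, recorded or not. We measure severity by the current treatment-free risk,
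$$Z_t=\mathbb P(Y^0=1\mid\mathcal F_t),$$
a right-continuous martingale. We assume that $Z_0\in(0,1)$ and that $Z$ reaches $0$ (recovery) or $1$ (the event) in finite time.

Treatment starts at a stopping time, and $T=1$ if it starts before $Z$ reaches $0$ or $1$. Write $\tau$ for the time of treatment, recovery or event, whichever is first. The observed outcome $Y$ equals $Y^0$ when $T=0$. Until Section 3.6 we assume nothing about $Y$ when $T=1$.

The admission record $X$ is $\mathcal F_0$-measurable. We say *admission risk is recorded* if $Z_0$ is some function of $X$. That function is unknown.

A score $S$ is a function of $X$ with a continuous distribution, and $U$ is its uniform rank. The classical covariance form of AUROC, restated as Lemma 1 of Anonymous (2027), gives the treatment-free AUROC
$$R_0=\frac12+\frac{\operatorname{Cov}(U,Z_0)}{\mu(1-\mu)},\qquad \mu=\mathbb E[Z_0].\tag{1}$$

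A patient's *exposure* to the level $y$ is
$$\ell(y)=\mathbb E[(Z_\tau-y)^+\mid\mathcal F_0]-(Z_0-y)^+ .$$
For continuous $Z$ this is half the expected local time at $y$ before $\tau$. It measures how much the patient moves through that level while untreated.

**Definition 1.** Treatment is *severity-driven* if there is a finite, nonrandom measure $k$ on $(0,1)$, the *policy measure*, such that
$$\mathbb P(T=1,\ Z_\tau\in dy\mid\mathcal F_0)=\ell(y)\,k(dy).\tag{2}$$

**Lemma 1.** *Treatment is severity-driven in each of the following cases.*

*(a) $Z$ is continuous, with local times $L^y$, and the cumulative treatment hazard is $\frac12\int L^y_t\,k(dy)$. When $k(dy)=\kappa(y)\,dy$, this is $\frac12\int_0^t\kappa(Z)\,d\langle Z\rangle$.*

*(b) $Z$ is a diffusion with variance $\sigma^2(z)$, the treatment hazard is $\lambda(Z_t)$, and $\int_0^1\lambda/\sigma^2<\infty$.*

*(c) $Z$ is a finite birth–death chain and the treatment hazard is $\lambda(Z_t)$.*

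Case (a) allows a patient state of any dimension and with any memory. Cases (b) and (c) allow severity to drift on its clinical scale, since relabelling each state by its risk removes the drift.

### 3.2 AN IDENTITY

Summarise each patient by the vector
$$D=\big((1-T)(1-Y),\ (1-T)Y\big).$$
It is $(1,0)$ for an untreated recovery, $(0,1)$ for an untreated event and $(0,0)$ for a treated patient. Write $(b,a)\times(b',a')=ba'-ab'$.

Let $\Psi(z,\cdot)$ solve $u''=uk$ with value $0$ and slope $1$ at $z$. Put
$$W=\frac1{\Psi(0,1)},\qquad A(z)=W\Psi(0,z),\qquad B(z)=W\Psi(z,1),\qquad\gamma=(B,A).$$

**Lemma 2.** *Under a severity-driven policy, $\mathbb E[D\mid\mathcal F_0]=\gamma(Z_0)$. Moreover,*
$$\gamma(z)\times\gamma(y)=W\,\Psi(z,y),\qquad \gamma(z)\times\gamma'(z)=W.\tag{3}$$

The equation $\gamma''=\gamma k$ says that treatment pulls the curve $\gamma$ towards or away from the origin, as a central force would. The second identity in (3) is then Kepler's law of areas, with treatment-free risk in the place of time. The policy sets the shape of the curve, but equal increments of risk sweep out equal areas.

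### 3.3 THE AREA LAW

Let $V=\mathbb P(Y=1\mid T=0,X)$ be the never-treated risk. Call a function $w$ on $[0,1]$ *admissible* if it is concave and Lipschitz, with $w(0)=w(1)=1$.

**Theorem 1.** *(a) Suppose treatment is severity-driven and admission risk is recorded. Then $V\in(0,1)$, and there is an admissible $w$ such that, almost surely,*
$$\mathbb P(T=0\mid X)=\frac1{w(V)}\tag{4}$$
*and*
$$\boxed{\ \mathbb P(Y^0=1\mid X)=\frac{\int_0^V w(v)^{-2}\,dv}{\int_0^1 w(v)^{-2}\,dv}\ }\tag{5}$$

*(b) Conversely, take any law of $(X,T,Y)$ with $V\in(0,1)$, and any admissible $w$ satisfying (4). Some model with severity-driven treatment and recorded admission risk generates this law and has treatment-free risk (5).*

In words, order patients by never-treated risk and integrate the squared probability of remaining untreated. The numerator of (5) is twice the area swept by $\gamma$, and concavity of $w$ is convexity of that curve. By part (b), the existence of an admissible $w$ in (4) is the whole testable content of the assumptions. The identified set is exactly (5), as $w$ ranges over the admissible functions that fit the data.

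**Corollary 1.** *Under the hypotheses of Theorem 1(a), if $Z_0$ has support $[0,1]$, the law of $(X,T,Y)$ determines treatment-free risk, the policy measure, and $R_0$ for every score. If the support is any nondegenerate interval, it determines $R_0-\frac12$ for all scores up to one common positive factor, and hence their ordering.*

### 3.4 NO CORRECTION WORKS ONE STRATUM AT A TIME

Weighting and standardisation on the admission record both estimate $V$, which uses only the patient's own stratum. No repair of that kind can succeed.

**Proposition 1.** *For any $a,b>0$ with $a+b<1$, and any $z\in(a,1-b)$, some severity-driven policy has $\gamma(z)=(b,a)$.*

The interval $(a,1-b)$ is the interior of the assumption-free bound of Manski (1990). Definition 1 therefore places no limit on the strength or sign of confounding within a stratum. All the information in (5) comes from comparing strata. That comparison is stable.

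**Proposition 2.** *Let $\tilde\gamma$ be a continuous curve on $[0,1]$ from $(1,0)$ to $(0,1)$, with monotone coordinates, each uniformly within $\varepsilon<W/4$ of those of $\gamma$. The fraction of area swept by $\tilde\gamma$ up to $z$ differs from $z$ by at most $9\varepsilon/(W-4\varepsilon)$.*

### 3.5 ESTIMATION

Fix an ordered partition of the records into $K$ cells of equal probability, and draw $n/K$ patients from each. Let $\hat P_j$ be the mean of $D$ in cell $j$, and set $\hat P_0=(1,0)$ and $\hat P_{K+1}=(0,1)$. Define
$$G_j=\sum_{l=0}^{j-1}\hat P_l\times\hat P_{l+1},\qquad \hat W=G_{K+1}.$$
A new patient in cell $j$ with outcome vector $D$ receives the *corrected label*
$$Y^*=Q/\hat W,\qquad Q=G_{j-1}+\hat P_{j-1}\times D.\tag{6}$$
On $n$ further independent patients, let $\hat\mu$ be the mean of $Y^*$, and let $\hat U_i$ be the empirical rank of the score divided by $n$. The estimator is
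$$\hat R=\frac12+\frac{n^{-1}\sum_i(\hat U_i-\frac12)Y_i^*}{\hat\mu(1-\hat\mu)}.$$

To measure the quality of the partition, let $Z^{(1)},\dots,Z^{(K)}$ be independent draws of $Z_0$ from the respective cells. Set $Z^{(0)}=0$, $Z^{(K+1)}=1$ and
$$\rho=\sum_{j=0}^K\mathbb E\big|Z^{(j+1)}-Z^{(j)}\big|^3,\qquad \eta=\rho+\frac{K^{2/3}\rho^{1/3}}{\sqrt n}+\frac{K^{3/2}}n .$$

**Theorem 2.** *Suppose treatment is severity-driven and $k$ has a density bounded by $\bar\kappa$.*

*(a) Let $\bar Q$ be the mean of $Q$ given the first sample and the new patient's $\mathcal F_0$. For a constant $C$ depending only on $\bar\kappa$,*
$$\mathbb E|\hat W-W|+\mathbb E|\bar Q-WZ_0|\le C\eta .$$

*(b) Suppose also that admission risk is recorded and has a density bounded below on $(0,1)$. Let $\hat V$ be an estimate of $V$, fitted on separate data and held fixed, with $\|\hat V-V\|_{L^3}=O(n^{-1/4})$. Take the cells to be $K\asymp n^{1/4}$ quantile groups of $\hat V$, breaking ties at random. Then, for every score,*
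$$\hat R-R_0=O_P(n^{-1/2}).$$

This is the rate of ordinary validation in a cohort where nobody is treated. The same corrected labels serve for all scores.

### 3.6 SEVERITY THAT IS NEVER RECORDED

We now drop the assumption that admission risk is recorded, so clinicians may know more than the record from the start. In exchange we observe $\tau$ and assume Markov dynamics.

A *Markov model* has four unknown parts.

- A finite nonzero speed measure $m$ on $(0,1)$. Given $\mathcal F_0$, severity is the corresponding time change of Brownian motion, absorbed at $0$ and $1$. Diffusions have $m(dz)=2\sigma^{-2}(z)\,dz$, and finite birth–death chains have finitely supported $m$.
- A treatment hazard $\lambda(Z_t)$ with $\lambda\in L^1(m)$, so that $k=\lambda m$.
- An event probability $p_1(Z_\tau)$ for treated patients, given their history.
- An arbitrary joint law of $(X,Z_0)$, with $Z_0$ in the support of $m$.

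A *mode* is a nonzero solution of $\varphi''=\varphi\,(k-\theta m)$ with $\varphi(0)=\varphi(1)=0$, for some $\theta>0$. It is *visible* if $\mathbb E[\varphi(Z_0)\mid X]$ is not almost surely zero. The model is *nondegenerate* if all its modes are visible. Even with an empty record, a mode is invisible only when the admission distribution satisfies an exact linear equation.

**Theorem 3.** *Two nondegenerate Markov models with the same law of $(X,T,Y,\tau)$ have the same $m$, the same $k$, the same $p_1$ ($k$-almost everywhere), and the same law of $(X,Z_0)$.*

Within this class, one hospital therefore determines $R_0$ for every score. It also determines the treatment effect $1-p_1(z)/z$ at the severities it treats, and the retrospective AUROC under any other hazard that treats only those severities.

Nondegeneracy is automatic for the informative Gaussian scores of Anonymous (2027), even when the score itself changes the policy.

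**Corollary 2.** *Let $Z_0=h(\xi)$ and $S=q\xi+\sqrt{1-q^2}\,\epsilon$, where $\xi,\epsilon$ are independent standard normals. The strictly increasing function $h$ and the quality $q\in[0,1]$ are unknown. Suppose that each of finitely many intervals partitioning the score range follows its own Markov model. Within this class, the law of $(S,T,Y,\tau)$ determines $R_0$.*

In general, the condition cannot be dropped.

**Proposition 3.** *Suppose a Markov model has an invisible mode, $\inf\lambda>0$ and $\sup p_1<1$. Then a Markov model with a different policy measure has the same law of $(X,T,Y,\tau)$. There are also two degenerate Markov models with the same observed law and with $\mu=3/5$ and $\mu=2/5$.*

### 3.7 CONSEQUENCES AND SCOPE

**Hospitals become comparable.** Under Corollary 1 with full support, two hospitals with the same case mix obtain the same corrected AUROC, however their policy measures differ.

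**The direction of the bias depends on timing.** In the one-decision model of Anonymous (2027), effective treatment moves the scores of cases down. When treatment follows deterioration, the movement is upward.

**Corollary 3.** *Suppose treatment is severity-driven and $S$ is a strictly increasing function of $Z_0$. Its AUROC among never-treated patients is at least $R_0$. If treatment multiplies current risk by a constant $1-e\in[0,1]$, the scores of observed cases are stochastically at least as large as those of treatment-free cases.*

**What the assumption excludes.** Definition 1 generally fails if events occur suddenly from low severity, if the policy responds to something other than risk, or if it changes with time since admission. Finiteness of $k$ excludes a threshold at which everyone is treated with certainty.

## 4 WORKED EXAMPLES

We give two exact calculations. Neither uses patient data.

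### 4.1 THREE GRADES OF SEVERITY

Let severity move up or down by $1/4$ with equal probability. On each visit to $1/4$, $1/2$ and $3/4$, treatment starts with probability $0$, $1/3$ and $1/2$ respectively.

| Admission grade | Untreated recovery | Untreated event | Never-treated risk | Area law |
|---|---|---|---|---|
| 1 | 11/18 | 1/18 | 1/12 | 1/4 |
| 2 | 4/18 | 2/18 | 1/3 | 1/2 |
| 3 | 1/18 | 5/18 | 5/6 | 3/4 |

Table 1: In units of $1/18$, the curve $\gamma$ is the polygon through $(18,0)$, $(11,1)$, $(4,2)$, $(1,5)$ and $(0,18)$. Every consecutive determinant equals $18$, so each step sweeps a quarter of the area and the true risks are recovered.

### 4.2 FOUR HOSPITALS WITH ONE CASE MIX

Let $Z_0$ be uniform, $S=Z_0$ and $k(dy)=\omega^2dy$, and let treatment always prevent the event. Then $A(z)=\sinh(\omega z)/\sinh\omega$ and $B(z)=A(1-z)$.

| $\omega$ | Treatment rate | Retrospective AUROC | Corrected AUROC | $V$ at true risk 0.2 |
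|---|---|---|---|---|
| 0 | 0 | 0.833 | 0.833 | 0.200 |
| 2 | 0.238 | 0.832 | 0.833 | 0.147 |
| 4 | 0.518 | 0.867 | 0.833 | 0.068 |
| 8 | 0.750 | 0.929 | 0.833 | 0.008 |

Table 2: Retrospective AUROC can move in either direction. The last column is what weighting on a complete admission record estimates. Equation (5) returns $0.2$ in every row.

## 5 DISCUSSION

Under a severity-driven policy, and with admission risk recorded, the fraction of patients left untreated contains the information needed to undo the selection. Weighting applies that fraction within each stratum, where Proposition 1 shows it is insufficient. The area law accumulates it across strata. This suggests a simple first analysis. Plot the inverse probability of remaining untreated against never-treated risk, check that the points follow one concave curve, and apply (5).

The limitations differ by result. Concavity can refute the assumptions of Theorem 1 but cannot confirm them. Absolute risk requires admissions across the whole range of risk, although ordering scores requires only an interval. The constants in Theorem 2 worsen when high-risk admissions are rare or treatment is nearly universal. Theorem 3 is an identification result within the nondegenerate class. We prove no rate for it, and we expect it to be poorly conditioned because it separates a sum of exponentials. Whether any particular treatment is close to severity-driven is an empirical question that we have not tested.

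## A THE IDENTITY AND THEOREM 1

### A.1 SETUP AND NOTATION

A solution of $u''=uk$ is a continuous function satisfying
$$u(z)=u(0)+cz+\int(z-y)^+u(y)\,k(dy)\tag{7}$$
for some constant $c$. Primes denote right derivatives, or the left derivative at $1$. As for ordinary linear equations, a value and a slope at one point determine a unique solution, and the Wronskian of two solutions is constant.

If $u_1u_2'-u_2u_1'=1$, then $\Psi(z,y)=u_1(z)u_2(y)-u_2(z)u_1(y)$. So $\Psi$ is antisymmetric and solves the equation in each variable. For $z\le y$,
$$\Psi(z,y)=y-z+\int_{(z,y)}(y-x)\,\Psi(z,x)\,k(dx).\tag{8}$$
Iterating (8) gives $\Psi(z,y)\ge y-z$. Hence $0<W\le1$, and $A$ and $B$ are positive on $(0,1)$ and convex. The function $A$ increases strictly from $0$ to $1$, and $B$ decreases strictly from $1$ to $0$.

We write $N=A+B$ and $g(z,y)=(z\wedge y)(1-z\vee y)$.

### A.2 THE IDENTITY

*Proof of Lemma 1.* In case (a), $L^y$ grows only when $Z=y$. For bounded measurable $f$, the compensation formula therefore gives
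$$\mathbb E[Tf(Z_\tau)\mid\mathcal F_0]=\tfrac12\int f(y)\,\mathbb E[L^y_\tau\mid\mathcal F_0]\,k(dy).$$
Tanaka's formula for the bounded martingale $Z$ gives $\frac12\mathbb E[L^y_\tau\mid\mathcal F_0]=\ell(y)$, which proves (2). The form with $\kappa$ is the occupation formula. Case (b) is case (a) with $\kappa=2\lambda/\sigma^2$.

In case (c), let $z_i$ be an interior state and $r_i$ its upward rate, and put $1/m_i=r_i(z_{i+1}-z_i)$. The generator annihilates affine functions and involves only neighbouring states. It therefore maps $(z-z_i)^+$ to $\mathbf 1\{z=z_i\}/m_i$. By Dynkin's formula, the expected time at $z_i$ before $\tau$ is $m_i\ell(z_i)$. Thus (2) holds with $k=\sum_i\lambda(z_i)m_i\delta_{z_i}$. □

Every finite $k$ occurs. Run Brownian motion from $Z_0$ until it leaves $(0,1)$, and treat when $\frac12\int L^y_t\,k(dy)$ exceeds an independent unit exponential variable.

*Proof of Lemma 2.* Evaluate (7) at $Z_\tau$ and at $Z_0$, subtract, and condition on $\mathcal F_0$. The linear term vanishes by optional stopping. Using (2),
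$$\mathbb E[u(Z_\tau)\mid\mathcal F_0]-u(Z_0)=\int\ell\,u\,dk=\mathbb E[Tu(Z_\tau)\mid\mathcal F_0].$$
On $\{T=0\}$ we have $Z_\tau=Y$, so $\mathbb E[(1-T)u(Y)\mid\mathcal F_0]=u(Z_0)$. Taking $u=B$ and $u=A$ proves the first claim.

The Wronskian $BA'-AB'$ equals $W$ at $0$, and hence everywhere. As a function of $y$, the determinant $\gamma(z)\times\gamma(y)$ is then the solution with value $0$ and slope $W$ at $z$. This proves (3). □

### A.3 THEOREM 1

*Proof of (a).* The function $N$ is positive and convex with $N(0)=N(1)=1$, so $N\le1$. Put $v(z)=A(z)/N(z)$. By (3),
$$v'(z)=W/N(z)^2,\tag{9}$$
so $v$ is an increasing bi-Lipschitz bijection of $[0,1]$. Define $w$ by $w(v(z))=1/N(z)$. Then
$$w'(v(z))=-N'(z)/W,\tag{10}$$
which is bounded and nonincreasing. Hence $w$ is admissible.

By (9), $W\,dz=w^{-2}\,dv$, and so
$$Wz=\int_0^{v(z)}w^{-2},\qquad W=\int_0^1w^{-2}.\tag{11}$$
Since $Z_0$ is a function of $X$, Lemma 2 gives $\mathbb P(T=0\mid X)=N(Z_0)$ and $V=v(Z_0)$. Also $\mathbb P(Y^0=1\mid X)=Z_0$. Equations (4) and (5) follow. □

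*Proof of (b).* Given $w$, define $W$ and $v(z)$ by (11), and put $N(z)=1/w(v(z))$. Then (9) and (10) hold. So $N'$ is bounded and nondecreasing, and $k=dN'/N$ is a finite nonnegative measure on $(0,1)$.

By (9), $(vN)'=W/N+vN'$. Differentiating again as measures,
$$d(vN)'=-\frac{WN'}{N^2}\,dz+\frac{WN'}{N^2}\,dz+v\,dN'=vN\,dk .$$
Thus $vN$ and $(1-v)N$ solve $u''=uk$ with the boundary values of $A$ and $B$. They equal $A$ and $B$, because $\Psi(0,1)>0$ makes the boundary problem uniquely solvable.

Draw $X$ from its given law, set $Z_0=v^{-1}(V)$, and use the Brownian construction with this $k$. By Lemma 2, $\mathbb E[D\mid X]=(1-V,V)/w(V)$, as required. For treated patients, draw $Y$ with the given probability $\mathbb P(Y=1\mid T=1,X)$. □

*Proof of Corollary 1.* By (4) and continuity, the data determine $w$ on the support of $V$. That support is the image under $v$ of the support of $Z_0$. If it is $[0,1]$, then (11) determines $Z_0$, $N$ and $k=dN'/N$, and (1) gives $R_0$.

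If it is an interval with left endpoint $v(z_1)$, the data determine $\int_{v(z_1)}^Vw^{-2}=W(Z_0-z_1)$. They therefore determine $W\operatorname{Cov}(U,Z_0)=W\mu(1-\mu)(R_0-\frac12)$ for every score. □

### A.4 THE REMAINING STATEMENTS

*Proof of Proposition 1.* Put $t=1-a-b$ and $y=(z-a)/t\in(0,1)$. Take $k=c\,\delta_y$, and let $t_c$ be the probability of treatment from $Z_0=z$. Optional stopping gives $A(z)=z-t_cy$. Hence
$$\ell(y)=(1-y)A(z)-(z-y)^+=g(z,y)-t_c\,g(y,y).$$
Since $t_c=c\,\ell(y)$, we obtain $t_c=c\,g(z,y)/(1+c\,g(y,y))$. As $c$ varies, this takes every value in $[0,\min\{z/y,(1-z)/(1-y)\})$.

That range contains $t$, because $ty=z-a<z$ and $t(1-y)=1-z-b<1-z$. When $t_c=t$, we have $A(z)=a$ and $B(z)=1-t-a=b$. □

*Proof of Proposition 2.* Let $\delta=\tilde\gamma-\gamma$ and $I(z)=\int_0^z\tilde\gamma\times d\tilde\gamma$. Integration by parts gives
$$I(z)-Wz=\int_0^z\delta\times d\tilde\gamma+\int_0^z\delta\times d\gamma+\gamma(z)\times\delta(z).$$
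Every coordinate of either curve has total variation $1$, so each integral is at most $2\varepsilon$ in absolute value. The last term is at most $\varepsilon$ in absolute value, and it vanishes at $z=1$. Hence $|I(z)-zI(1)|\le9\varepsilon$ and $I(1)\ge W-4\varepsilon$. □

*Proof of Corollary 3.* By convexity, $A(z)/z$ is nondecreasing and $B(z)/(1-z)$ is nonincreasing. Up to constants, these are the densities of never-treated cases and controls relative to treatment-free cases and controls. So cases move up and controls move down in the likelihood-ratio order, and AUROC cannot fall.

For the second claim, $\mathbb E[TZ_\tau\mid\mathcal F_0]=Z_0-A(Z_0)$. The observed risk is therefore $(1-e)z+eA(z)$, whose ratio to $z$ is nondecreasing. □

## B THE CORRECTED LABEL

Constants in this appendix depend only on $\bar\kappa$ unless stated otherwise. Iterating (8) gives $\Psi(z,y)\le\sinh(\sqrt{\bar\kappa}(y-z))/\sqrt{\bar\kappa}$ for $z\le y$. It follows that $|A'|,|B'|\le\cosh\sqrt{\bar\kappa}$ and that
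$$|\Psi(z,y)-(y-z)|\le C_1|y-z|^3,\qquad|\gamma(y)-\gamma(z)|\le C_2|y-z|,\qquad W\ge\frac1{1+C_1}.\tag{12}$$

**Lemma 3.** *Let $\zeta_0,\dots,\zeta_r$ be independent vectors in $\mathbb R^2$ with means $p_l$ and $\mathbb E|\zeta_l-p_l|^2\le s$. Suppose $\zeta_0$ and $\zeta_r$ are nonrandom. Then $\sum_{l<r}\zeta_l\times\zeta_{l+1}$ has mean $\sum_{l<r}p_l\times p_{l+1}$ and variance at most $4s\sum_{l<r}|p_{l+1}-p_l|^2+rs^2$.*

*Proof.* With $e_l=\zeta_l-p_l$, the sum minus its claimed mean is
$$\sum_{l=1}^{r-1}e_l\times(p_{l+1}-p_{l-1})+\sum_{l<r}e_l\times e_{l+1}.$$
All these terms are centred. They are also uncorrelated, since the product of any two is linear in some $e_l$ that appears in only one of them. Their variances are at most $s|p_{l+1}-p_{l-1}|^2$ and $s^2$ respectively. Finally, $|p_{l+1}-p_{l-1}|^2\le2|p_{l+1}-p_l|^2+2|p_l-p_{l-1}|^2$. □

*Proof of Theorem 2(a).* Condition on the new patient lying in cell $j$ with $Z_0=z$. By Lemma 2, $\bar Q=G_{j-1}+\hat P_{j-1}\times\gamma(z)$. This is the sum in Lemma 3 for the vectors $\hat P_0,\dots,\hat P_{j-1},\gamma(z)$, with $s=K/n$.

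Let $d_0,\dots,d_{j-1}$ be the successive increments of the sequence $Z^{(0)},\dots,Z^{(j-1)},z$. They sum to $z$. We have $\mathbb E\hat P_l=\mathbb E\gamma(Z^{(l)})$. Independence, (3) and (12) then give
$$\big|\mathbb E[\bar Q\mid j,z]-Wz\big|\le C_1\sum_l\mathbb E|d_l|^3,\tag{13}$$
$$\operatorname{Var}(\bar Q\mid j,z)\le\frac{4C_2^2K}n\sum_l\mathbb E\,d_l^2+\frac{(K+1)K^2}{n^2}.\tag{14}$$

Now average over $z$, which has the law of $Z^{(j)}$. The sum in (13) becomes at most $\rho$. By Hölder's inequality, the sum in (14) becomes at most $(K+1)^{1/3}\rho^{2/3}$. Adding the bias bound to the square root of the variance bound gives $\mathbb E|\bar Q-WZ_0|\le C\eta$.

The bound on $\hat W$ is the same calculation with $j=K+1$ and $z=1$. □

*Proof of Theorem 2(b).* Let $\tilde U$ be the uniform rank of $\hat V$, and put $\varepsilon=\|\hat V-V\|_3$. The quantile coupling minimises $L^3$ distance, so $\|\hat V-F_V^{-1}(\tilde U)\|_3\le\varepsilon$. Hence $\|V-F_V^{-1}(\tilde U)\|_3\le2\varepsilon$.

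By (9), $v^{-1}$ is $1/W$-Lipschitz. Writing $H$ for the quantile function of $Z_0$, we obtain
$$Z_0=H(\tilde U)+\chi,\qquad\|\chi\|_3\le2\varepsilon/W.$$
The density bound makes $H$ Lipschitz, with some constant $L$, and gives $H(0)=0$ and $H(1)=1$.

Let $\chi^{(j)}$ be the value of $\chi$ that accompanies $Z^{(j)}$, with $\chi^{(0)}=\chi^{(K+1)}=0$. Then $|Z^{(j+1)}-Z^{(j)}|\le2L/K+|\chi^{(j+1)}|+|\chi^{(j)}|$, and $\sum_j\mathbb E|\chi^{(j)}|^3=K\,\mathbb E|\chi|^3$. Therefore
$$\rho\le144L^3K^{-2}+18K(2\varepsilon/W)^3=O(n^{-1/2}).$$
With $K\asymp n^{1/4}$, this gives $\eta=O(n^{-1/2})$.

Next, $\mathbb EQ^2=O(1)$. Indeed, $|Q-\bar Q|\le2$, the conditional mean in (13) is at most $1+C_1(\rho+1)$ in absolute value, and the average of (14) is $O(\eta^2)$.

Let $f$ be either $1$ or $U-\frac12$. Given the first sample, the evaluation patients are independent. Chebyshev's inequality and part (a) give
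$$\frac1n\sum_if_iQ_i=W\,\mathbb E[fZ_0]+O_P(n^{-1/2}).$$
Replacing $U_i$ by $\hat U_i$ changes the left side by at most $\max_i|\hat U_i-U_i|\cdot n^{-1}\sum_i|Q_i|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this is $O_P(n^{-1/2})$. Divide by $\hat W=W+O_P(n^{-1/2})$ and apply (1), using $0<\mu<1$. □

## C IDENTIFICATION FROM ONE TIMESTAMP

The proof has three steps. A change of scale separates the dynamics from the policy. Event and recovery times then determine the dynamics on that scale. Treatment times determine $w$, and the area law restores the original scale.

### C.1 FACTS ABOUT STRINGS

Let $\tilde m$ be a finite nonzero measure on $(0,1)$. Let $\phi_\alpha$ and $\psi_\alpha$ solve $u''=\alpha u\,\tilde m$, with $\phi_\alpha(0)=0$, $\phi_\alpha'(0)=1$, $\psi_\alpha(1)=0$ and $\psi_\alpha'(1)=-1$. Put $\Delta(\alpha)=\phi_\alpha(1)$. We use the following published facts.

- **(K1)** The solutions are entire in $\alpha$, with bounds that are locally uniform in $\alpha$ and uniform in position. Moreover, $\Delta(\alpha)=\prod_j(1+\alpha/\theta_j)$ for finitely or countably many distinct $\theta_j>0$.
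- **(K2)** The functions $\phi_j:=\phi_{-\theta_j}$ form an orthogonal basis of $L^2(\tilde m)$. Also $\psi_{-\theta_j}=\beta_j\phi_j$, where $\Delta'(-\theta_j)=\beta_j\|\phi_j\|^2\ne0$.
- **(K3)** The pairs $(\theta_j,\|\phi_j\|^2)$ determine $\tilde m$.

These belong to Krein's theory (Kac & Krein, 1974). For the present boundary conditions, see Eckhardt & Teschl (2013), in particular Lemma 3.2, Corollary 4.2 and their inverse uniqueness theorem, after the change of variables in their introduction.

**Lemma 4.** *A finite signed measure $\nu$ on $(0,1)$, carried by the support of $\tilde m$, is determined by the numbers $\int\phi_j\,d\nu$.*

*Proof.* Suppose they all vanish, and put $u=\int g(\cdot,y)\,\nu(dy)$. Since $\int g(x,y)\phi_j(x)\,\tilde m(dx)=\phi_j(y)/\theta_j$, the function $u$ is orthogonal to every $\phi_j$. By (K2) and continuity, it vanishes on the support of $\tilde m$. It also vanishes at $0$ and $1$, and it is affine on each complementary interval. So $u=0$ and $\nu=-u''=0$. □

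### C.2 THEOREM 3

*Step 1: change of scale.* Take $N$, $v$, $w$ and $W$ from Appendix A. Let $\tilde m$ and $\pi$ be the images under $v$ of $N^2m/W$ and $Nk/W$. By (10), $\pi=-w''$, so
$$w=1+\int g(\cdot,y)\,\pi(dy).\tag{15}$$
Let $\pi_1$ be the image of $p_1Nk/W$. Both $\pi$ and $\pi_1$ are absolutely continuous with respect to $\tilde m$.

If $u''=u\,(k+\alpha m)$, then by (9) the function $\tilde u(v(z))=u(z)/N(z)$ satisfies
$$\frac{d\tilde u}{dv}=\frac{u'N-uN'}W,\qquad d\Big(\frac{d\tilde u}{dv}\Big)=\frac{\alpha uN}{W}\,dm=\alpha\tilde u\,d\tilde m .$$
Write $\Psi_\alpha$ for $\Psi$ with $k$ replaced by $k+\alpha m$. Matching boundary data gives
$$\Psi_\alpha(0,z)=\frac{N(z)\phi_\alpha(v(z))}W,\qquad\Psi_\alpha(z,1)=\frac{N(z)\psi_\alpha(v(z))}W,\qquad\Psi_\alpha(0,1)=\frac{\Delta(\alpha)}W .$$
In particular, the modes are the multiples of $N(z)\phi_j(v(z))$.

We now use the standard formulas for a killed generalised diffusion (Itô & McKean, 1965, Chapter 4; Kotani & Watanabe, 1982). At discount rate $\alpha\ge0$, the discounted probabilities of exit at $1$ and at $0$ are $\Psi_\alpha(0,z)/\Psi_\alpha(0,1)$ and $\Psi_\alpha(z,1)/\Psi_\alpha(0,1)$. The resolvent density with respect to $m$ is $\Psi_\alpha(0,z\wedge y)\Psi_\alpha(z\vee y,1)/\Psi_\alpha(0,1)$.

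For a measurable set $\Gamma$ of records, define
$$\nu_\Gamma(dx)=\mathbb E[N(Z_0);\ v(Z_0)\in dx,\ X\in\Gamma].$$
Substitution gives
$$\begin{aligned}
\mathbb E[e^{-\alpha\tau};T=0,Y=1,X\in\Gamma]&=\Delta(\alpha)^{-1}\int\phi_\alpha\,d\nu_\Gamma,\\
\mathbb E[e^{-\alpha\tau};T=0,Y=0,X\in\Gamma]&=\Delta(\alpha)^{-1}\int\psi_\alpha\,d\nu_\Gamma,\\
\mathbb E[e^{-\alpha\tau};T=1,X\in\Gamma]&=\Delta(\alpha)^{-1}\iint\phi_\alpha(x\wedge y)\,\psi_\alpha(x\vee y)\,\pi(dy)\,\nu_\Gamma(dx).
\end{aligned}\tag{16}$$
The transform on $\{T=1,Y=1,X\in\Gamma\}$ is the third line with $\pi_1$ in place of $\pi$. By (K1), all four transforms extend meromorphically to $\mathbb C$. The observed law therefore determines their poles and residues.

*Step 2: the dynamics.* Put $c_j(\Gamma)=\int\phi_j\,d\nu_\Gamma/\Delta'(-\theta_j)$. By (K2), the four residues at $-\theta_j$ are
$$c_j(\Gamma),\qquad\beta_jc_j(\Gamma),\qquad\beta_jc_j(\Gamma)\int\phi_j\,d\pi,\qquad\beta_jc_j(\Gamma)\int\phi_j\,d\pi_1.\tag{17}$$
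Nondegeneracy says that, for each $j$, some $\Gamma$ has $c_j(\Gamma)\ne0$. So the poles of the first transform, collected over all $\Gamma$, are exactly the points $-\theta_j$.

The two models thus share the $\theta_j$, and by (K1) they share $\Delta$. The ratio of the first two residues gives $\beta_j$, and (K2) gives $\|\phi_j\|^2$. By (K3), the models share $\tilde m$, and hence every $\phi_j$.

*Step 3: the policy and the risk.* The remaining ratios in (17) give $\int\phi_j\,d\pi$ and $\int\phi_j\,d\pi_1$ for all $j$. The first residue gives $\int\phi_j\,d\nu_\Gamma$ for all $j$ and $\Gamma$. By Lemma 4, the models share $\pi$, $\pi_1$ and every $\nu_\Gamma$.

Equation (15) now gives $w$. The area law (11) gives $W$ and the map $v$, and then $N=1/(w\circ v)$. Undoing the definitions of $\tilde m$, $\pi$, $\pi_1$ and $\nu_\Gamma$ recovers $m$, $k$, $p_1k$ and the law of $(X,Z_0)$. □

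### C.3 GAUSSIAN SCORES AND DEGENERATE MODELS

*Proof of Corollary 2.* Take two models with the same observed law, and refine their score intervals to a common partition. Ignore pieces of length zero. On each remaining interval,
$$\mathbb P(T=0,Y=1\mid S=s)=\mathbb E[A(h(\xi))\mid S=s].$$
This is constant if $q=0$ and strictly increasing if $q>0$. So either both models have $q=0$, in which case $R_0=\frac12$ in both, or both have $q>0$.

Suppose $q>0$, and let $\varphi$ be a mode on one interval. It has finitely many zeros, since at an accumulation point its value and slope would both vanish. Because $h$ is injective, $\varphi\circ h$ is nonzero almost everywhere. If $q=1$, the mode is therefore visible.

If $q<1$, the function $s\mapsto\mathbb E[\varphi(h(\xi))\mid S=s]$ is a Gaussian convolution of a bounded function, so it is real analytic. If it vanished almost everywhere on the interval, it would vanish everywhere. Completeness of the normal location family would then force $\varphi\circ h=0$ almost everywhere, a contradiction.

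Theorem 3 thus applies on every interval. It gives the law of $(S,Z_0)$, and (1) gives $R_0$. □

*Proof of Proposition 3.* Let mode $j$ be invisible, so that $\int\phi_j\,d\nu_\Gamma=0$ for all $\Gamma$. Keep $\tilde m$ and $\pi_1$, and set
$$\pi^\varepsilon=\pi+\varepsilon\phi_j\tilde m,\qquad w^\varepsilon=w+\varepsilon\phi_j/\theta_j .$$
The density of $\pi-\pi_1$ with respect to $\tilde m$ is $(1-p_1)\lambda/N$, which is bounded below. So $\pi^\varepsilon\ge\pi_1\ge0$ for small $|\varepsilon|$, and $w^\varepsilon$ is admissible.

Reweight the law of $(X,v(Z_0))$ by $w^\varepsilon/w$. By invisibility, the result is a probability law with the same $X$-marginal. Undoing Step 1 with $w^\varepsilon$, as in the proof of Theorem 1(b), gives a Markov model with the same $\tilde m$, $\pi_1$ and $\nu_\Gamma$.

Only the third line of (16) could change. Since $\phi_j$ is an eigenfunction of the resolvent, the change is $\varepsilon\int\phi_j\,d\nu_\Gamma/(\alpha+\theta_j)=0$. The observed laws therefore agree. The policy measures differ, because $k$ determines $w$.

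For the example, take an empty record and $p_1=0$, and let $\tilde m$ have equal atoms at $1/3$ and $2/3$. Let $\nu$ give each atom mass $1/5$. The second eigenfunction takes opposite values at the two atoms, so its mode is invisible.

Let $w$ be piecewise linear, with values $(2,3)$ at the atoms in one model and $(3,2)$ in the other. Then $\pi=9\delta_{2/3}$ and $\pi=9\delta_{1/3}$ respectively. These differ by a multiple of $\phi_2\tilde m$, so the observed laws agree by the calculation above.

By (11), the first model has risks $(1/2,2/3)$ with admission probabilities $(2/5,3/5)$, so $\mu=3/5$. The second has risks $(1/3,1/2)$ with admission probabilities $(3/5,2/5)$, so $\mu=2/5$. □
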